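# Range Search by Intersecting One-Dimensional Searches: Gaussian Projections Have the Optimal Exponent among All Keys for $c\ge\sqrt2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sperling, Jin, Rayvych, Li and Yi detect similar documents by intersecting $m$ one-dimensional range searches on random projections, and suggest that data dependent choices may do better. We determine how much any choice can gain in the worst case. The searched columns may be arbitrary functions of the points, chosen with full knowledge of the collection, and each query may select arbitrary intervals.

Fix an approximation factor $c\ge\sqrt2$. Suppose that a point within distance $r$ of the query may be missed with probability $\delta\le1/2$, and a point beyond distance $cr$ may be returned with probability $e^{-k}$, where $k\ge2$. When the dimension is unrestricted, we prove that
$$m=k\,(k/\delta)^{1/(c^2-1)}$$
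searches are necessary and sufficient, up to factors polylogarithmic in $k/\delta$. Gaussian projections attain the bound. In particular, on some collections of $N$ points, recall $1/2$ with at most $N^{0.99}$ far points returned per query requires $(\ln N)^{c^2/(c^2-1)-o(1)}$ searches. The main tool is a dimension-free theorem that finds a large product set inside the solutions of $m$ comparisons that correlated Gaussian vectors are likely to satisfy.

## 1. INTRODUCTION

We begin with the search method and the question it raises, and then describe our answer.

### 1.1 Range Search by Intersection

Sperling et al. [16] represent documents by vectors and look for those within distance $r$ of a query. Their Algorithm 1 stores $m$ Gaussian projections of each vector as database columns. A query specifies an interval for each column and receives the rows that lie in all $m$ intervals. Their Algorithm 2 does the same with random signs. A query is therefore a single conjunction of range conditions, which any relational database can execute.

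This interface allows much more than random projections. The implementation in [16] already adds two nonlinear columns, the $\ell_1$ and $\ell_2$ norms, and its conclusion proposes adapting the projections to the data. One could also store hash values, distances to pivots or learned scores, and tune the intervals for each query. We call any such column a *key*. Can better keys substantially reduce $m$?

### 1.2 Our Result

For worst-case collections, recall at least $1/2$ and every fixed $c\ge\sqrt2$, they cannot improve the exponent. Our lower bound for arbitrary keys matches Algorithm 1 in its dependence on both error probabilities, up to polylogarithmic factors in $k/\delta$ (Theorem 4). For $1<c<\sqrt2$ we obtain a lower bound that does not match.

One motivation in [16] is that deciding whether a point is in range might take fewer projections than preserving distances. Asymptotically, the reverse holds for the intersection rule. All distances among $N$ points are preserved by $O(\ln N)$ Euclidean coordinates [13], whereas the intersection rule can need $(\ln N)^{4/3-o(1)}$ keys at $c=2$.

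The lower bound faces two difficulties. Keys need not be continuous, so concentration of measure does not apply to them directly. Moreover, all keys may fail on the same near pairs, so a total miss probability $\delta$ does not mean that a typical key misses with probability $\delta/m$. We handle both with one variational problem over query distributions.

Section 2 reviews earlier work. Section 3 states the bounds, Section 4 draws consequences, and Section 5 lists open questions. The longer proofs are in the appendix.

## 2. RELATED WORK

We compare our result with earlier work on hashing, restricted keys and communication complexity, and then credit the techniques we borrow.

**Hashing** Tight lower bounds are known for locality sensitive hashing [14], where a point is returned when its hash equals that of the query. They do not extend to range conditions, which can drive both errors to zero at once. In hashing, data dependence improves the search exponent [2], so it is natural to ask the same question here.

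**Linear and Lipschitz keys** For linear keys the accepted region is a polytope, and anti-concentration [8] and influence bounds [9] limit how quickly its Gaussian measure changes. Concentration of measure limits the selectivity of pivots [17], and antipodal pairs have been used against embeddings into $\ell_\infty$ that preserve all distances [10]. These arguments use linearity or a Lipschitz bound. We know of no earlier lower bound that matches Algorithm 1 for arbitrary keys that are allowed to miss near pairs.

**Communication complexity** With Boolean keys, a conjunction of comparisons is an instance of set disjointness. Babai, Frankl and Simon [4] solve disjointness with $O(\sqrt m\log m)$ bits when the inputs are independent; see [7, 12] for later work. The case $\rho=0$ of our Theorem 2 is essentially this known phenomenon. For inputs with mutual information $I$, Bottesch, Gavinsky and Klauck [7] obtain the tight bound $\Theta(\sqrt{m(I+1)})$. Our inputs have $I=\Theta(d)$ in dimension $d$, so this bound is uninformative once $m\ge d$. Theorem 2 has no dependence on $d$.

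**Techniques** Obtaining concentrated measures by decreasing an entropy functional is an idea of Austin [3]. The link between convexity of such functionals and strong data processing inequalities appears in [1]. Lemma 7 is a discrete form of Herbst's argument [5], and Lemma 8 recovers the exponent of Borell's reverse hypercontractive inequality [6] for the measures we construct. Finding a nearly antipodal pair in a popular cell follows Spencer [15].

## 3. THE NUMBER OF ONE-DIMENSIONAL RANGE SEARCHES

We define the model, give the upper bound, and then develop the lower bound.

A *collection* $\mathcal D$ is a finite list of points in some $\mathbb R^d$. Repeated points count as separate entries. A *box filter* with $m\ge1$ keys consists of functions $f_1,\dots,f_m:\mathcal D\to\mathbb R$ and, for each query $q\in\mathcal D$, intervals $[a_j(q),b_j(q)]$. It returns $x$ for the query $q$ if
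$$a_j(q)\le f_j(x)\le b_j(q)\quad\text{for all } j\le m.$$
Keys and intervals may depend in any way on $\mathcal D$, on the radius $r$ and on shared randomness. Restricting queries to $\mathcal D$ only strengthens a lower bound.

A pair $(q,x)$ is *near* if $|x-q|\le r$ and *far* if $|x-q|>cr$. A random box filter is a *$(c,\delta,k)$-filter* if it returns each near pair with probability at least $1-\delta$ and each far pair with probability at most $e^{-k}$. Let $M(c,\delta,k)$ be the least $m$ such that every collection and radius admit such a filter with $m$ keys.

Throughout, $C$ is a constant that may change between occurrences. It depends only on $c$, except in Theorem 2 and Appendix A, where it depends only on $\rho_0$.

**THEOREM 1.** *Let $c\ge\sqrt2$, $0<\delta\le1/2$, $k\ge2$ and $L=\ln(k/\delta)$. With a suitable threshold, Algorithm 1 of [16] is a $(c,\delta,k)$-filter using at most $CL\,k(k/\delta)^{1/(c^2-1)}$ projections.*

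PROOF. The algorithm draws independent $u_j\sim\mathcal N(0,I/d)$ and tests $|(x-q)^\top u_j|\le\tau r/\sqrt d$. The two-sided standard normal tail $Q(t)$ satisfies
$$\frac{e^{-t^2/2}}{2(1+t)}\le Q(t)\le e^{-t^2/2}.$$
Take $\tau=\sqrt{2\ln(m/\delta)}$. A near pair is missed with probability at most $mQ(\tau)\le\delta$. A far pair is returned with probability at most
$$(1-Q(\tau/c))^m\le\exp\left(-\frac{m(\delta/m)^{1/c^2}}{2(1+\tau)}\right).$$
For $m=\lceil KL\,k(k/\delta)^{1/(c^2-1)}\rceil$ with $K\ge1$, the numerator is at least $k\sqrt{KL}$, and $\tau=O(\sqrt{L+\ln K})$. A large constant $K$ suffices. □

The lower bound rests on a statement about Gaussian space. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\gamma_\rho$ be the law of $(X,\rho X+\sqrt{1-\rho^2}\,G)$ for independent $X,G\sim\gamma$.

**THEOREM 2.** *Let $0\le\rho\le\rho_0<1$, $m\ge2$ and $0<\delta\le3/4$. Let $f_j,b_j:\mathbb R^d\to\mathbb R$ be measurable functions with finitely many values, and suppose that*
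$$E=\{(x,y): f_j(y)\le b_j(x)\text{ for all }j\le m\}$$
*has $\gamma_\rho(E)\ge1-\delta$. Then $E$ contains a product $U\times W$ with $\gamma(U),\gamma(W)\ge e^{-\ell}$, where*
$$\ell=C\ln^3(m/\delta)\left(1+m^{(1+\rho)/2}\delta^{(1-\rho)/2}\right).$$

Appendix A gives the proof.

**Remark.** High recall thus forces a large set of queries that all return the same large set of points. When $\ell\ll d$, these two sets contain a nearly antipodal pair. On the unit sphere, antipodal points are at distance $2$ and $\rho$-correlated points are at distance about $\sqrt{2(1-\rho)}$. The ratio is $c$ exactly when $(1-\rho)/2=1/c^2$, which is the exponent in the proof of Theorem 1. The condition $\rho\ge0$ becomes $c\ge\sqrt2$.

The next theorem makes this precise on a finite collection.

**THEOREM 3.** *Let $c\ge\sqrt2$, $0<\delta\le2/3$, $d\ge2$ and $L=\ln(d/\delta)$, and suppose that $d\ge CL^5$. There are a set $\mathcal D$ of at most $(60cL)^d$ unit vectors in $\mathbb R^d$, a radius $r$, and a distribution $\nu$ on near pairs with the following property. If a deterministic box filter with $m$ keys returns no far pair, and misses a pair drawn from $\nu$ with probability at most $\delta$, then*
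$$m^{1-1/c^2}\delta^{1/c^2}\ge\frac{d}{CL^5}.$$

Appendix B gives the proof. Our main result follows from Theorems 1 and 3, as shown in Appendix C.

**THEOREM 4.** *Let $c\ge\sqrt2$, $0<\delta\le1/2$, $k\ge2$ and $L=\ln(k/\delta)$. Then*
$$\frac{1}{CL^{12}}\;k\left(\frac k\delta\right)^{1/(c^2-1)}\le M(c,\delta,k)\le CL\;k\left(\frac k\delta\right)^{1/(c^2-1)}.$$

## 4. CONSEQUENCES

We restate the bound in terms of the collection size, and then consider random signs and small approximation factors. These results are asymptotic and make no numerical prediction for the 62-dimensional data of [16].

### 4.1 Collections of $N$ Points

**COROLLARY 5.** *Fix $c\ge\sqrt2$. For all large $N$ there are a collection of $N$ points in dimension at most $\ln N$ and a radius with the following property. Suppose a random box filter returns each near pair with probability at least $1/2$, and returns at most $N^{0.99}$ far points in expectation for each query. Then*
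$$m\ge\frac{(\ln N)^{c^2/(c^2-1)}}{C(\ln\ln N)^{12}}.$$

The proof is in Appendix C. Conversely, Theorem 1 with $k=\ln N$ shows that $C(\ln N)^{c^2/(c^2-1)}\ln\ln N$ Gaussian projections give the same recall with at most one far point per query in expectation.

**Remark.** Consider a random map into $\ell_\infty^m$ that contracts no distance and expands each distance by at most $c$ with probability at least $1/2$. It yields a box filter that returns no far pair. The same lower bound on $m$ therefore holds for all such embeddings, linear or not.

### 4.2 Random Signs

The guarantees given in [16] for the two algorithms look alike, but Theorem 1 fails for Algorithm 2.

**PROPOSITION 6.** *Let $c>1$ and $k>0$. If Algorithm 2 with parameters $m,\tau$ is a $(c,\delta,k)$-filter for all collections in all dimensions, then $1-\delta\le e^{-kQ(c)}$.*

PROOF. The algorithm accepts $v=x-q$ if $|\sigma_j^\top v|\le\tau r$ for $m$ independent uniform sign vectors $\sigma_j$. For $v=c're_1$ all these values equal $c'r$. This vector must be rejected for every $c'>c$, so $\tau\le c$. For the far vector $v=cr(e_1+e_2)$ all the values vanish with probability $2^{-m}$, so $m\ge k$. Finally take $v=r(1,\dots,1)/\sqrt d$ and let $d\to\infty$. The central limit theorem gives $1-\delta\le(1-Q(c))^m\le e^{-kQ(c)}$. □

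### 4.3 Factors below $\sqrt2$

Since $M$ is nonincreasing in $c$, Theorem 4 gives $M(c,\delta,k)=\Omega(k^2/(\delta L^{12}))$ for $1<c<\sqrt2$. We do not obtain the exponent $1/(c^2-1)$ in this range.

Doing so would have consequences for Arthur–Merlin communication. A protocol of cost $a\ge1$ is a random union of $2^a$ product sets that contains each far pair with probability at least $2/3$ and each near pair with probability at most $1/3$. The majority of $O(L)$ independent copies is a union of $2^{O(aL)}$ products with both errors at most $\delta/k$. One key can exclude one product, so $k$ independent repetitions give a $(c,\delta,k)$-filter with $k(k/\delta)^{O(a)}$ keys.

Extending Theorem 4 to all $c>1$ would therefore give $a=\Omega(1/(c-1))$, a polynomial Arthur–Merlin lower bound for the gap distance problem. To our knowledge, no superlogarithmic bound is known for any explicit problem in that model [11].

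## 5. CONCLUSION

For fixed $c\ge\sqrt2$ and recall at least $1/2$, nonlinear keys, data dependence and query dependent intervals together improve on Gaussian projections by at most a factor polylogarithmic in $k/\delta$ in the worst case.

The range $c<\sqrt2$ remains open, as does the average case in which near pairs follow $\gamma_\rho$ and far pairs are independent. There $c^2=1/(1-\rho)$. At recall $1/2$, Theorem 2 shows that independent pairs pass with probability at least $\exp(-m^{1-1/(2c^2)+o(1)})$, while the calculation in Theorem 1 gives $\exp(-m^{1-1/c^2-o(1)})$ in high dimension.

## APPENDIX

### A: Proof of Theorem 2

For $0\le s<1$, let $P_s(x,\cdot)$ be the law of $sx+\sqrt{1-s^2}\,G$. Then $P_sP_t=P_{st}$. Write $\mathrm{KL}$ for relative entropy and $D(\mu)=\mathrm{KL}(\mu\|\gamma)$. We use four standard facts [5, Chapter 5].

- **(G1)** If $g$ is 1-Lipschitz, then $\mathrm E\,e^{t(g(G)-\mathrm Eg(G))}\le e^{t^2/2}$ for all real $t$.
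- **(G2)** $D(\mu P_s)\le s^2D(\mu)$.
- **(G3)** $\gamma_\rho(A\times B)\le(\gamma(A)\gamma(B))^{1/(1+\rho)}$.
- **(G4)** If $\gamma(B)>0$, then $x\mapsto\sqrt{2\ln(1/P_s(x,B))}$ is $s/\sqrt{1-s^2}$-Lipschitz.

Fact (G4) follows by optimizing over $a>1$ in Wang's Harnack inequality
$$P_s(x,B)^a\le P_s(x',B)\exp\left(\frac{a\,s^2|x-x'|^2}{2(a-1)(1-s^2)}\right).$$

Fix $\Lambda\ge1$ and set
$$\kappa=\frac{1+\rho}{1-\rho},\qquad \eta=\frac{1-\rho_0^2}{2\Lambda},\qquad s=\sqrt{1-\eta},\qquad\theta=\frac1{1+\eta}.$$
Note that $s>\rho_0$. Given a probability measure $\mu$, consider the Markov chain
$$X\sim\mu,\qquad Z\sim P_s(X,\cdot),\qquad Y\sim P_{\rho/s}(Z,\cdot).$$
Given $X$, the law of $Y$ is $P_\rho(X,\cdot)$. Call $\mu$ *stable* if it has bounded support and
$$\mathrm{KL}(\mu'P_s\|\mu P_s)\le\theta\,\mathrm{KL}(\mu'\|\mu)\tag{1}$$
for every probability measure $\mu'$ with bounded density with respect to $\mu$.

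The first two lemmas show that stable measures behave like $\gamma$. The third constructs one that is adapted to $E$.

**LEMMA 7.** *If $\mu$ is stable and $g$ is 1-Lipschitz, then $\mathrm E\,e^{t(g(Z)-\mathrm Eg(Z))}\le e^{(1+\eta)t^2/2}$ for all real $t$.*

PROOF. We may assume $\mathrm Eg(Z)=0$ and $t>0$. Let $h(x)=\mathrm E[g(Z)\mid X=x]$ and $\psi(t)=\ln\int e^{th}d\mu$. The function $h$ has mean zero and is bounded on the support of $\mu$, so $\psi(t)/t\to0$ as $t\to0$. Applying (G1) conditionally on $X$ gives
$$\ln\mathrm Ee^{tg(Z)}\le\psi(t)+\eta t^2/2.\tag{2}$$

Let $d\mu'=e^{th-\psi(t)}d\mu$ and $H=\int h\,d\mu'=\int g\,d(\mu'P_s)$. Then $\mathrm{KL}(\mu'\|\mu)=tH-\psi(t)$. The variational inequality for relative entropy, followed by (1) and (2), gives
$$\begin{aligned}\theta tH&\le\mathrm{KL}(\mu'P_s\|\mu P_s)+\ln\mathrm Ee^{\theta tg(Z)}\\&\le\theta(tH-\psi(t))+\psi(\theta t)+\eta\theta^2t^2/2.\end{aligned}$$
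Hence
$$\frac{\psi(t)}t\le\frac{\psi(\theta t)}{\theta t}+\frac{\eta\theta t}2.$$
Iterating and using $\sum_{i\ge1}\theta^i=1/\eta$ yields $\psi(t)\le t^2/2$. Now apply (2). □

**LEMMA 8.** *Let $\mu$ be stable and $e^{-\Lambda}\le p\le1$. If $\Pr(X\in A)\ge p$ and $\Pr(Y\in B)\ge p$, then $\Pr(Y\in B\mid X\in A)\ge p^\kappa/C_1$, where $C_1$ depends only on $\rho_0$.*

PROOF. Define $g\ge0$ by $P_{\rho/s}(z,B)=e^{-g(z)^2/2}$, and let $\bar g=\mathrm Eg(Z)$. By (G4) and Lemma 7,
$$\mathrm Ee^{t(g(Z)-\bar g)}\le e^{w^2t^2/2},\qquad w=\rho\sqrt{\frac{1+\eta}{1-\eta-\rho^2}}.\tag{3}$$
Use $-g^2/2\le t^2/2-tg$ with $t=\bar g/(1+w^2)$ to obtain
$$p\le\mathrm Ee^{-g(Z)^2/2}\le\exp\left(-\frac{\bar g^2}{2(1+w^2)}\right).$$
With $a=\sqrt{2\ln(2/p)}$, it follows that $\bar g\le a\sqrt{1+w^2}$.

By (3), $\Pr(g(Z)>\bar g+wa)\le p/2$. So, conditionally on $X\in A$, we have $g(Z)\le a(w+\sqrt{1+w^2})$ with probability at least $1/2$. By the Markov property,
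$$\Pr(Y\in B\mid X\in A)\ge\tfrac12(p/2)^{\kappa'},\qquad\kappa'=\left(w+\sqrt{1+w^2}\right)^2.$$
The exponent $\kappa'$ is a smooth function of $(\rho,\eta)$ on $[0,\rho_0]\times[0,(1-\rho_0^2)/2]$, and it equals $\kappa$ at $\eta=0$. Thus $\kappa'\le\kappa+C\eta$. Since $\eta\ln(1/p)\le1/2$, the claim follows. □

For a set $E$ of pairs, write $E_x=\{y:(x,y)\in E\}$.

**LEMMA 9.** *Let $E$ be a finite union of measurable products with $\gamma_\rho(E)\ge1-\delta$, where $\delta\le4/5$. Let $\mathcal F$ be a finite algebra of measurable sets containing every $E_x$, and let $e^{-\Lambda}\le p\le1$. There are a probability measure $\mu$ and a set $V\in\mathcal F$ such that:*

*(a) $D(\mu)\le C\Lambda^3(1+\delta p^{-\kappa})$;*

*(b) $\Pr((X,Y)\in E,\ Y\in V)\ge1/10$;*

*(c) if $A$ is measurable, $B\in\mathcal F$, $B\subseteq V$ and $(A\times B)\cap E=\emptyset$, then $\Pr(X\in A)<p$ or $\Pr(Y\in B)<p$.*

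PROOF. By Markov's inequality, the set of $x$ with $P_\rho(x,E_x)\ge1/10$ has Gaussian measure at least $1/9$. Choose a bounded measurable subset $S$ of it with $\gamma(S)\ge1/10$.

Call $(\mu,V)$ *admissible* if $V\in\mathcal F$, $D(\mu)<\infty$, and $\mu$ is concentrated on $\{x\in S:E_x\subseteq V\}$. Every admissible pair satisfies (b). Put $\lambda=3C_1\Lambda p^{-\kappa}$, and minimize
$$F(\mu,V)=J(\mu)+\lambda\int P_\rho(x,V\setminus E_x)\,d\mu(x),\qquad J(\mu)=\theta D(\mu)-D(\mu P_s),$$
over admissible pairs. By (G2),
$$F(\mu,V)\ge(\theta-s^2)D(\mu)\ge\tfrac12\eta^2D(\mu).\tag{4}$$
The pair $(\gamma(\cdot\mid S),\mathbb R^d)$ is admissible and has $F\le\ln10+10\lambda\delta$.

*A minimizer exists.* As $\mathcal F$ is finite, there is a minimizing sequence $(\mu_n,V)$ with $V$ fixed. By (4), the densities of the $\mu_n$ have bounded entropy and are therefore uniformly integrable. A subsequence converges weakly in $L^1(\gamma)$, and the limit is concentrated on the same set.

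Along this subsequence $D$ is lower semicontinuous, and the integral term converges because its integrand is bounded. The density of $P_s(x,\cdot)$ with respect to $\gamma$ is at most $\eta^{-d/2}e^{|x|^2/2}$, which is bounded for $x\in S$. The densities of $\mu_nP_s$ are thus uniformly bounded and converge pointwise, so $D(\mu_nP_s)$ converges to its value at the limit. Hence the limit $(\mu,V)$ is a minimizer. By (4) and the bound on the initial pair, it satisfies (a).

*The minimizer is stable.* For any decomposition $\mu=\alpha\mu_1+(1-\alpha)\mu_2$ into probability measures,
$$\alpha J(\mu_1)+(1-\alpha)J(\mu_2)-J(\mu)=\theta I_X-I_Z.\tag{5}$$
Here $I_X=\alpha\mathrm{KL}(\mu_1\|\mu)+(1-\alpha)\mathrm{KL}(\mu_2\|\mu)$, and $I_Z$ is the same expression with $P_s$ applied to every measure. Both pairs $(\mu_i,V)$ are admissible, and the integral term of $F$ is linear in the measure. Minimality gives $I_Z\le\theta I_X$.

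Now fix $\mu_1$ with bounded density with respect to $\mu$. For small $\alpha$, put $\mu_2=(\mu-\alpha\mu_1)/(1-\alpha)$. Its density with respect to $\mu$ is $1+O(\alpha)$, so $\mathrm{KL}(\mu_2\|\mu)=O(\alpha^2)$. Dividing $I_Z\le\theta I_X$ by $\alpha$ and letting $\alpha\to0$ proves (1).

*The minimizer satisfies (c).* Suppose $A,B$ violate (c), and let $\alpha=\mu(A)\ge p$. Take $\mu_1=\mu(\cdot\mid A)$ and $\mu_2=\mu(\cdot\mid A^c)$, omitting $\mu_2$ if $\alpha=1$. Then $I_X$ is the binary entropy of $\alpha$, so $I_X\le\alpha\ln(e/\alpha)\le2\alpha\Lambda$.

For $x\in A$ we have $B\subseteq V\setminus E_x$. Hence $(\mu_1,V\setminus B)$ is admissible, and removing $B$ lowers the integrand at $x$ by $P_\rho(x,B)$. By (5) and Lemma 8,
$$\begin{aligned}&\alpha F(\mu_1,V\setminus B)+(1-\alpha)F(\mu_2,V)-F(\mu,V)\\&\qquad\le2\alpha\Lambda-\lambda\alpha\Pr(Y\in B\mid X\in A)\le2\alpha\Lambda-3\alpha\Lambda<0.\end{aligned}$$
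This contradicts minimality. □

PROOF OF THEOREM 2. Take $\Lambda=2\ln(m/\delta)\ge1$ and $p=(\delta/m)^{(1-\rho)/2}$. Then $e^{-\Lambda}\le p\le1$ and
$$\delta p^{-\kappa}=pm=m^{(1+\rho)/2}\delta^{(1-\rho)/2}.\tag{6}$$

*Step 1: reduce the number of values.* Let $R=\lceil(15m/\delta)^\kappa\rceil$ and fix $j$. Put $t_0=-\infty$, $t_{R+1}=+\infty$, and
$$t_i=\min\{t:\gamma(f_j\le t)\ge i/R\}\qquad(1\le i\le R).$$
Replace $b_j(x)$ by the largest $i$ with $t_i\le b_j(x)$, and $f_j(y)$ by the smallest $i$ with $f_j(y)\le t_i$. The new inequality implies the old one.

A pair that satisfies only the old inequality lies in some $A_i\times B_i$, where $A_i=\{t_i<b_j<t_{i+1}\}$ and $B_i=\{t_i<f_j<t_{i+1}\}$ refer to the old functions. The $A_i$ are disjoint, the $B_i$ are disjoint, and $\gamma(B_i)\le1/R$. With $a=1/(1+\rho)$, (G3) and Hölder's inequality give
$$\sum_i\gamma_\rho(A_i\times B_i)\le R^{1-2a}\sum_i\gamma(A_i)^a\gamma(B_i)^{1-a}\le R^{-1/\kappa}\le\frac{\delta}{15m}.$$
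Do this for every $j$, and keep the names $f_j,b_j,E$ for the results. The set $E$ has only shrunk, all values lie in $\{0,\dots,R+1\}$, and $\gamma_\rho(E)\ge1-16\delta/15$.

*Step 2: find default thresholds.* Apply Lemma 9 with $16\delta/15\le4/5$ in place of $\delta$, and with $\mathcal F$ generated by the $f_j$. By (6), $D(\mu)\le C\Lambda^3(1+pm)$. Let $z_j$ be the least nonnegative integer such that
$$\Pr(Y\in V,\ f_j(Y)>z_j)<p.$$
We claim that $\Pr(b_j(X)<z_j)<p$ as well. This is trivial if $z_j=0$. Otherwise $B=V\cap\{f_j\ge z_j\}$ has $\Pr(Y\in B)\ge p$, and $\{b_j<z_j\}\times B$ is disjoint from $E$. The claim then follows from (c).

*Step 3: count products.* Call $j$ *exceptional* for $(x,y)$ unless $f_j(y)\le z_j\le b_j(x)$. By Step 2 and Markov's inequality, the probability that $Y\in V$ and more than $80pm$ indices are exceptional is at most $1/40$.

Let $u=d\mu/d\gamma$. Since $\int(\ln u)_+d\mu\le D(\mu)+1$, the probability that $\ln u(X)>40(D(\mu)+1)$ is at most $1/40$. Together with (b), this shows that with probability at least $1/20$ all of the following hold:

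- $(X,Y)\in E$;
- at most $80pm$ indices are exceptional;
- $u(X)\le e^{40(D(\mu)+1)}$.

The law of $(X,Y)$ has density $u(x)$ with respect to $\gamma_\rho$. The set of pairs with these three properties therefore has $\gamma_\rho$-measure at least $e^{-40(D(\mu)+1)}/20$.

For such a pair $(x,y)$, put $v_j=b_j(x)$ if $j$ is exceptional, and $v_j=z_j$ otherwise. Then $(x,y)$ lies in
$$U_v\times W_v=\{x':b_j(x')\ge v_j\ \forall j\}\times\{y':f_j(y')\le v_j\ \forall j\}\subseteq E.$$
At most $(1+m(R+2))^{80pm}\le e^{C\Lambda pm}$ vectors $v$ occur. For one of them,
$$\gamma_\rho(U_v\times W_v)\ge\exp\left(-C\Lambda^3(1+pm)\right).$$
Both marginals of $\gamma_\rho$ are $\gamma$, so the same bound holds for $\gamma(U_v)$ and $\gamma(W_v)$. By (6), this proves the theorem. □

### B: Proof of Theorem 3

PROOF. Let $\xi=1/(20cL)$, and let $\mathcal D$ be a $\xi$-net of the unit sphere with at most $(3/\xi)^d=(60cL)^d$ points. Let $\pi(x)$ be a point of $\mathcal D$ nearest to $x/|x|$, with ties broken in a fixed order and $\pi(0)$ arbitrary. Define $r$ and $\rho$ by
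$$cr=2-6\xi,\qquad\sqrt{2(1-\rho)}=r-6\xi.$$
We have $1/c\le2/c-12\xi\le r-6\xi\le\sqrt2$. Thus $0\le\rho\le\rho_0:=1-1/(2c^2)$, and
$$\frac{1-\rho}2\ge\left(\frac1c-6\xi\right)^2\ge\frac1{c^2}-\frac1L.\tag{7}$$

*The near pairs.* Call $x$ *typical* if $\big||x|/\sqrt d-1\big|\le\xi$. A typical $x$ satisfies $|\pi(x)-x/\sqrt d|\le2\xi$. By the chi-square Chernoff bound, the atypical points have Gaussian measure at most $2e^{-\xi^2d/2}$.

Let $(X,Y)\sim\gamma_\rho$. The vectors $X$, $Y$ and $(X-Y)/\sqrt{2(1-\rho)}$ are each standard Gaussian. If all three are typical, then
$$|\pi(X)-\pi(Y)|\le(r-6\xi)(1+\xi)+4\xi\le r.$$
This fails with probability at most $6e^{-\xi^2d/2}\le\delta/8$, because $d\ge CL^5$. Let $\nu$ be the law of $(\pi(X),\pi(Y))$ conditioned on being near.

*A large product.* Take a filter as in the statement. We may assume $m\le(d/\delta)^2$, since otherwise the conclusion holds. Then $m/\delta\le e^{3L}$.

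Let $E$ be the set of $(x,y)$ such that the query $\pi(x)$ returns $\pi(y)$. It is defined by $2m$ inequalities of the form in Theorem 2, and $\gamma_\rho(E)\ge1-9\delta/8$, where $9\delta/8\le3/4$. By Theorem 2 and (7), $E$ contains a product $U\times W$ with $\gamma(U),\gamma(W)\ge e^{-\ell}$ and
$$\ell\le CL^3\left(1+m(\delta/m)^{1/c^2}\right).\tag{8}$$

*A far pair in the product.* Suppose that $\ell+2\le\xi^2d/16$. Then the typical parts $U'$ of $U$ and $W'$ of $W$ have measure at least $e^{-\ell-1}$.

Apply (G1) to $g=\mathrm{dist}(\cdot,U')$. Since $g$ vanishes on $U'$, its mean is at most $\sqrt{2(\ell+1)}$. Since $\gamma(-W')\ge e^{-\ell-1}$, the infimum of $g$ on $-W'$ exceeds the mean by at most $\sqrt{2(\ell+1)}$. As $2\sqrt{2(\ell+1)}<\xi\sqrt d$, there are $x\in U'$ and $y\in W'$ with $|x+y|\le\xi\sqrt d$.

It follows that $|\pi(x)+\pi(y)|\le5\xi$, and so $|\pi(x)-\pi(y)|\ge2-5\xi>cr$. The filter returns this far pair, a contradiction.

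Therefore $\ell+2>\xi^2d/16$. With (8), this gives
$$d/L^5\le C'\left(1+m^{1-1/c^2}\delta^{1/c^2}\right)$$
for a constant $C'$ depending only on $c$. The theorem follows once $d\ge2C'L^5$. □

### C: Proofs of Theorem 4 and Corollary 5

PROOF OF THEOREM 4. The upper bound is Theorem 1. Write $M=M(c,\delta,k)$. Since $c^2/(c^2-1)\le2$, the lower bound follows from
$$M^{1-1/c^2}\delta^{1/c^2}\ge\frac{k}{CL^6}.\tag{9}$$
We may assume that $L$ exceeds any given constant depending on $c$. Otherwise $k$ and $1/\delta$ are bounded, and (9) follows from $M\ge1$.

First suppose $k\ge L^7$. Apply Theorem 3 with $d=\lfloor k/L\rfloor$ and miss probability $4\delta/3$. Its logarithmic parameter is at most $L$, so its hypothesis holds, and
$$|\mathcal D|^2\le(60cL)^{2k/L}\le e^k/4.$$
A $(c,\delta,k)$-filter on $\mathcal D$ thus returns no far pair with probability at least $3/4$. Conditioned on this event, its expected miss probability under $\nu$ is at most $4\delta/3$. Some outcome is therefore a deterministic filter to which Theorem 3 applies, and (9) follows.

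Now suppose $k<L^7$, and let $t=\lceil L^7/k\rceil$. Intersecting $t$ independent filters shows that $M(c,t\delta,tk)\le tM$. The new parameters have the same $L$. They satisfy $tk\ge L^7$ and $t\delta=tke^{-L}\le2L^7e^{-L}\le1/2$. Apply the first case to them and divide by $t$ to obtain (9). □

PROOF OF COROLLARY 5. Apply Theorem 3 with $\delta=2/3$ and $d=\lfloor\ln N/\ln\ln N\rfloor$. Then $L=O(\ln\ln N)$, and $\mathcal D$ has $N_0=N^{o(1)}$ points. Form a collection of $N$ entries with at least $\lfloor N/N_0\rfloor$ copies of each point.

Given a filter on this collection, choose one copy of each point uniformly and independently, and restrict the filter to the chosen copies. The expected number of far pairs returned by the restriction is at most
$$\frac{N_0\,N^{0.99}}{\lfloor N/N_0\rfloor}\le\frac14.$$
Its expected miss probability under $\nu$ is at most $1/2$. As above, some outcome returns no far pair and has miss probability at most $2/3$. Theorem 3 gives $m^{1-1/c^2}\ge\ln N/(C(\ln\ln N)^6)$, which implies the claim. □
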